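# Majority-of-Three Loses a Voter: Sharp Constants at High Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Velegkas [2026] and Rawal and Zhivotovskiy [2026] proved that the majority vote of three ERMs, each trained on $n$ independent examples, is an optimal realizable PAC learner up to a constant factor. We determine how far this guarantee can be improved at high confidence. Let $d$ be the VC dimension and $t=\log(1/\delta)$. For even $d$, as $t/d\to\infty$ and $n/t\to\infty$, the worst-case error at confidence $1-\delta$ is

$$\frac{1+o(1)}{n}\,\min\Big\{t,\ \frac t2+\frac{3d}4\log\frac nd\Big\}.$$

When $t\le d\log(n/d)$, this holds for odd $d$ too, and the error is three times the information-theoretic lower bound. We also study other ways of sharing the data, with $d$ fixed and the sample size tending to infinity before $t$. An unbalanced split brings the factor three arbitrarily close to two. No vote of three ERMs, and no vote of ERMs on disjoint samples, goes below two. Our upper bounds come from one counting inequality, which also lowers the constant in the known moment bound from $62400$ to $2$.

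## 1 Introduction

In realizable PAC learning [Valiant, 1984, Vapnik and Chervonenkis, 1971], examples are drawn from an unknown distribution $P$ and labeled by an unknown member $f^\star$ of a class of VC dimension $d$. Write $t=\log(1/\delta)$. Given $N$ examples, any empirical risk minimizer (ERM) has error $O((d\log(N/d)+t)/N)$ with probability $1-\delta$ [Blumer et al., 1989]. The optimal rate is $\Theta((d+t)/N)$. Hanneke [2016] attained it with a vote of many ERMs, building on Simon [2015], and Larsen [2023] attained it with bagging.

Aden-Ali et al. [2024] proposed voting over just three ERMs, trained on disjoint samples of size $n=N/3$. Velegkas [2026] and, independently, Rawal and Zhivotovskiy [2026] proved that this rule is optimal. Both study the mass $Z$ of the region where two independent ERMs err together, and show that

$$\mathbb E Z^k\le\Big(\frac{C(d+k)}n\Big)^k,\qquad k\ge1. \tag{1}$$

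The first paper leaves $C$ implicit. The second obtains $C=62400$ and an error bound of $10^7(d+t)/N$.

These results leave open how much of the data contributes to the confidence of the vote. Two independent samples both miss a fixed set of mass $\epsilon$ with probability about $e^{-2n\epsilon}$. This suggests an error of $t/(2n)$ at high confidence.

**Main contribution.** We show that this prediction fails by a factor of two over a wide range. Two ERMs that never communicate can share an error region of mass $\epsilon$ with probability about $e^{-n\epsilon}$, as if one sample did not count. We prove matching upper bounds and find where the effect ends. As $t/d\to\infty$ and $n/t\to\infty$, the worst-case $(1-\delta)$-quantile of $nZ$ is asymptotic to

$$\min\Big\{t,\ \tfrac12\big(t+d\log\tfrac nd\big)\Big\}.$$

For the error of the vote and even $d$, the same formula holds with $\frac32d\log\frac nd$ in place of $d\log\frac nd$.

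In this regime every learner has worst-case error at least $(1-o(1))t/N$ [Blumer et al., 1989]. For $t\le d\log(n/d)$, majority-of-three has worst-case error $(3+o(1))t/N$. We then ask whether sharing the data differently helps, taking $d$ fixed and $N\to\infty$ before $t\to\infty$. The infimum of the factor over votes of three ERMs is exactly two. No fixed vote reaches one, although votes with many overlapping samples approach it.

**Related work.** Our examples adapt the coupon-collector lower bounds for a single ERM [Haussler et al., 1994, Auer and Ortner, 2007]. Aden-Ali et al. [2024] adapted those bounds to nested samples, where one ERM sees another's data. Our ERMs see independent data. The binomial tail in Lemma 4.2 is also the exact worst-case tail for one convex scenario program [Campi and Garatti, 2008]. Section 3.1 lists the ideas we take from earlier upper bounds.

## 2 Setting and main results

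An *instance* consists of a class $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ of VC dimension at most $d$, a target $f^\star\in\mathcal F$, a distribution $P$, and a deterministic ERM $S\mapsto\widehat f_S$. We take $n\ge d\ge1$, use natural logarithms, and make the usual measurability assumptions.

The error sets $\{f\ne f^\star\}$, for $f\in\mathcal F$, form a family $\mathcal C$ of VC dimension at most $d$. The set $B_S=\{\widehat f_S\ne f^\star\}$ belongs to $\mathcal C$ and contains no point of $S$. For independent $S_1,S_2,S_3\sim P^n$, put $B_i=B_{S_i}$ and

$$Z=P(B_1\cap B_2),\qquad Y=P\big(\mathrm{Maj}(\widehat f_{S_1},\widehat f_{S_2},\widehat f_{S_3})\ne f^\star\big).$$

Let $\varepsilon_Z=\varepsilon_Z(n,d,t)$ be the least $\epsilon$ such that $\mathbb P(Z>\epsilon)\le e^{-t}$ in every instance. Define $\varepsilon_Y$ in the same way. Since $Y\ge Z$, we have $\varepsilon_Y\ge\varepsilon_Z$.

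### 2.1 Main theorems

**Theorem 2.1.** *Along any sequence of parameters with $t/d\to\infty$ and $n/t\to\infty$,*

$$n\varepsilon_Z=(1+o(1))\min\Big\{t,\ \frac t2+\frac d2\log\frac nd\Big\}.$$

*If $d$ is even, then also*

$$n\varepsilon_Y=(1+o(1))\min\Big\{t,\ \frac t2+\frac{3d}4\log\frac nd\Big\}.$$

*The upper bound on $\varepsilon_Y$ holds for every $d$. In particular, $n\varepsilon_Y=(1+o(1))t$ for every $d$ when $t\le d\log(n/d)$.*

For comparison, a single ERM on all $3n$ examples has error at most $(t+d\log(3en/d)+\log2)/(3n)$, by (4) below. So in the regime of Theorem 2.1, splitting the data makes the worst case *worse* once $t\ge(\frac12+\xi)d\log(n/d)$ for a fixed $\xi>0$.

The next theorem gives finite-sample bounds. It also identifies the second-order term of the overlap, up to replacing $d$ by $d-1$.

**Theorem 2.2.**

*(a) Inequality (1) holds with $C=2$ for all integers $k\ge1$. It does not hold with any universal $C<1$.*

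*(b) For all $t\ge0$,*

$$n\varepsilon_Z\le t+d\log(2+t/d)+11d,\qquad n\varepsilon_Y\le t+3d\log(2+t/d)+27d.$$

*(c) For fixed $d$ and $t\ge d+2$,*

$$\liminf_{n\to\infty}n\varepsilon_Z\ge t+(d-1)\log(t/d)-4.$$

We now allow other ways of sharing the data. A *design* consists of positive weights $\rho_1,\dots,\rho_m$ summing to one and a list of $2r+1\ge3$ nonempty subsets of $[m]$, called *voters*. Given $N$ examples, form disjoint blocks of sizes $\lfloor\rho_iN\rfloor$. Each voter runs the ERM on its blocks, and the output is the majority vote. The *size* of a voter is the total weight of its blocks.

Let $\varepsilon(N,d,t)$ be the worst-case error quantile of the design, defined as above. For fixed $d$, its *confidence constant* is

$$\kappa=\limsup_{t\to\infty}\ \limsup_{N\to\infty}\ \frac{N\varepsilon(N,d,t)}t.$$

**Theorem 2.3.** *Fix any $d\ge1$.*

*(a) If the voters are pairwise disjoint, with sizes $\sigma_1\le\dots\le\sigma_{2r+1}$, then*

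$$\kappa=\frac1{\sigma_2+\dots+\sigma_{r+1}}>2.$$

*(b) Every design with $2r+1$ voters has $\kappa\ge1+1/r$.*

*(c) For every $\eta>0$, some design has $\kappa\le1+\eta$.*

Thus the balanced split has $\kappa=3$, while the split $(\eta,\frac{1-\eta}2,\frac{1-\eta}2)$ with $\eta\le1/3$ has $\kappa=2/(1-\eta)$. By (b), no three voters achieve less than two, however their samples overlap.

### 2.2 Two technical tools

**Lemma 2.4** (Pajor [1985]). *A family $\mathcal T$ of subsets of a finite set shatters at least $|\mathcal T|$ sets.*

In particular, a family of VC dimension at most $d$ on $k$ points has at most $\sum_{j\le d}\binom kj\le s^{-d}(1+s)^k$ members, for every $s\in(0,1]$.

**Lemma 2.5** (Loomis and Whitney [1949], functional form). *For a finite measure $\mu$ and a measurable $g\ge0$,*

$$\int g(x,y)\,g(x,z)\,g(y,z)\,d\mu^3\le\Big(\int g^2\,d\mu^2\Big)^{3/2}.$$

## 3 Proof overview

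The lower bound is already visible when $d=1$. List many disjoint intervals of mass $\epsilon$, and let the ERM err on the first one that its sample misses. Each interval is missed with probability $q\approx e^{-n\epsilon}$, so the chosen index is roughly geometric with mean $1/q$. Two independent runs choose the same index with probability of order $q$.

This requires about $1/q$ candidates, and the domain has room for only $1/\epsilon$. A class of dimension $d$ can combine $d$ lists, giving about $\epsilon^{-d}$ candidates. The transition in Theorem 2.1 occurs when this supply runs out. In a vote, each of the three pairs can share $d/2$ lists, which explains the coefficient $3d/2$.

For the upper bound, let $p(K)$ be the probability that the ERM errs on every point of a tuple $K$. The moments of $Z$ are integrals of $p^2$. We place $K$ inside a larger sample and train on the other points. If the ERM errs throughout $K$, then $K$ is a trace of $\mathcal C$ on that sample. Pajor's lemma bounds the number of traces by the number of shattered sets. This reduces an integral over tuples of *all* lengths to one over tuples of length at most $d$. A constant factor lost per point then costs only $C^d$, and the coefficient of $t$ is unaffected.

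A union bound over the three pairs would lose a further factor of three. We avoid it by applying Lemma 2.5 to the three pairwise error regions together.

### 3.1 Comparison with the analysis of Velegkas [2026]

We follow Velegkas [2026] and Rawal and Zhivotovskiy [2026] in expressing moments through $p^2$ and adding one point at a time. Applying a fixed-set bound to level sets of $p$ is due to Aden-Ali et al. [2024]. The leave-out step is a form of classical symmetrization. Our analysis of general designs also uses the sequential conditioning of Simon [2015].

The recursion of Velegkas [2026] loses a constant at each of its $k$ steps, so it cannot identify the tail exponent. The new ingredients here are the weighted counting inequality (3), a recursion on fractional powers of $p$, and the transfer from $Z$ to $Y$ in Lemma 4.6.

## 4 Formal Proof Details

We start with the examples. In both, $P$ is uniform and $f^\star\equiv0$. We describe the ERM on samples with all labels zero. On other samples it returns any consistent function.

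**Lemma 4.1.** *Let $\epsilon\in(0,1)$ and $h=d$. In some instance,*

$$\mathbb P(Z\ge\epsilon)\ge2048^{-d}\min\{e^{n\epsilon},\epsilon^{-h}\}\,(1-\epsilon)^{2n}.$$

*If $d$ is even, the same statement holds for $Y$ with $h=3d/2$.*

*Proof.* Put $u=\epsilon/h$ and $H=\lfloor\min\{e^{nu},1/\epsilon\}\rfloor$. In $[0,1)^2$, take $hH$ disjoint vertical strips of mass $u$. They fit because $H\epsilon\le1$. Let the class consist of the unions of at most $d$ strips. Its VC dimension is $d$.

If its sample misses at least $d$ strips, the ERM returns the union of $d$ of them, chosen uniformly. Otherwise it returns the empty set. It reads its random seed from the vertical coordinate of its first example. The ERM is therefore deterministic, and the seed is independent of which strips are missed.

Fix a union $A$ of $d$ strips, and let $W$ count the other missed strips. Conditional on $A$ being missed, the mean of $W$ is at most $hHe^{-nu}\le2d$. Since $\binom{d+W}d\le2^{d+W}$, Jensen's inequality gives

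$$\mathbb P(B_S=A)\ge8^{-d}(1-du)^n.$$

Divide the strips into $h$ groups of size $H$, and select one strip from each group. The number of selections is

$$H^h\ge4^{-d}\min\{e^{n\epsilon},\epsilon^{-h}\}.$$

If $h=d$, let $A$ be the union of a selection. The event $B_1=B_2=A$ gives $Z=\epsilon$ and has probability at least $64^{-d}(1-\epsilon)^{2n}$.

If $h=3d/2$, divide the groups into three fixed batches of $d/2$ groups. A selection then gives disjoint sets $A_{12},A_{13},A_{23}$. The event

$$B_1=A_{12}\cup A_{13},\qquad B_2=A_{12}\cup A_{23},\qquad B_3=A_{13}\cup A_{23}$$

gives $Y=\epsilon$. Its probability is at least $512^{-d}(1-2\epsilon/3)^{3n}\ge512^{-d}(1-\epsilon)^{2n}$.

In both cases different selections give disjoint events, and summing proves the lemma. ∎

**Lemma 4.2.** *Let $\epsilon\in(0,1)$ and $q=\mathbb P(\mathrm{Bin}(n,\epsilon)\le d-1)$. In some instance $\mathbb P(Z\ge\epsilon)\ge q^2$. If $\epsilon\lceil1/q\rceil\le1$, then in some instance $\mathbb P(Z\ge\epsilon)\ge q/3$.*

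*Proof.* Take disjoint intervals $R_1,\dots,R_M\subseteq[0,1)$ of length $\epsilon$. The class consists of $\emptyset$ and the sets $R_j\setminus J$ with $|J|\le d-1$. A shattered set must lie in one interval. It cannot have $d+1$ points, since keeping exactly one would require deleting $d$. So the VC dimension is at most $d$.

Call an interval *feasible* if it contains at most $d-1$ examples. The ERM returns the first feasible interval with its examples deleted, or $\emptyset$ if none is feasible. Taking $M=1$ gives the first claim.

For the second, take $M=\lceil1/q\rceil$. Given that $R_j$ contains $c$ examples, the number in another interval is $\mathrm{Bin}(n-c,\epsilon/(1-\epsilon))$. The probability that the other interval is feasible is thus nondecreasing in $c$, while feasibility of $R_j$ is nonincreasing in $c$. Hence two given intervals are both feasible with probability at most $q^2$.

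It follows that $R_j$ is chosen with probability at least $q(1-(j-1)q)$. Therefore

$$\mathbb P(Z\ge\epsilon)\ge q^2\sum_{j=1}^M(1-(j-1)q)^2\ge q^2\int_0^{1/q}(1-qx)^2\,dx=\frac q3.\qquad∎$$

We turn to the upper bounds. For $\theta>0$, define a measure $\Lambda_\theta$ on finite tuples $K$ of points by

$$\int g\,d\Lambda_\theta=\sum_{k\ge0}\frac{(\theta n)^k}{k!}\int g\,dP^k,\qquad\Lambda=\Lambda_1.$$

The tuples contained in a set $R$ have measure $e^{\theta nP(R)}$. Let $p(K)=\mathbb P(K\subseteq B_S)$, with $p=1$ on the empty tuple. By Fubini's theorem and independence,

$$\mathbb EZ^k=\int p^2\,dP^k,\qquad\mathbb Ee^{\theta nZ}=\int p^2\,d\Lambda_\theta.\tag2$$

Let $\bar p(K)$ be the probability that *some* member of $\mathcal C$ contains $K$ and misses $S$, so that $p\le\bar p$. Write $\Phi_d(z)=\sum_{j\le d}z^j/j!$. We will repeatedly use that $\Phi_d(z)\le s^{-d}e^{sz}$ for $z\ge0$ and $s\in(0,1]$.

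**Lemma 4.3.** *Let $w\ge0$ be a symmetric function of finite tuples that does not increase when a point is appended. Then*

$$\int\bar p\,w\,d\Lambda\le2\int_{|K|\le d}w\,d\Lambda.\tag3$$

*In particular, for every fixed set $R$,*

$$\mathbb E\sup_{B\in\mathcal C,\ B\cap S=\emptyset}e^{nP(B\cap R)}\le2\Phi_d(nP(R)).\tag4$$

*Proof.* Fix an integer $\nu\ge0$, draw $X_1,\dots,X_\nu$ independently from $P$, and let

$$\mathcal T=\big\{\{i:X_i\in B\}:B\in\mathcal C\big\}.$$

For $a\ge0$, apply Lemma 2.4 to $\mathcal T_a=\{I\in\mathcal T:w(X_I)>a\}$. A set $J$ shattered by $\mathcal T_a$ has size at most $d$. It also lies inside a member of $\mathcal T_a$, so $w(X_J)>a$. Integrating the resulting bound on $|\mathcal T_a|$ over $a$ gives

$$\sum_{I\in\mathcal T}w(X_I)\le\sum_{|J|\le d}w(X_J).$$

Now fix $I\subseteq[\nu]$ with $\nu-|I|\le n$. Complete the points outside $I$ to a sample of size $n$ using fresh draws. This sample is independent of $X_I$. If a member of $\mathcal C$ contains $X_I$ and misses the sample, then $I\in\mathcal T$. Thus $\mathbb P(I\in\mathcal T\mid X_I)\ge\bar p(X_I)$. Taking expectations in the last display,

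$$\sum_k\binom\nu k\mathbf 1\{\nu\le n+k\}\int\bar p\,w\,dP^k\le\sum_{j\le d}\binom\nu j\int w\,dP^j.$$

Average over $\nu\sim\mathrm{Poi}(n)$. The coefficients on the right become $n^j/j!$. Those on the left become $\frac{n^k}{k!}\mathbb P(\mathrm{Poi}(n)\le n)$, and this last probability is at least $1/2$ for integer $n$ [Teicher, 1955]. This proves (3).

For (4), take $w(K)=\mathbf 1\{K\subseteq R\}$ and use $e^{nP(B\cap R)}=\Lambda\{K:K\subseteq B\cap R\}$. ∎

**Lemma 4.4.** *For $\gamma\in(0,1]$ and integers $k\ge0$,*

$$n^k\int p^{1+\gamma}\,dP^k\le\big((1+1/\gamma)(d+k)\big)^k.$$

*Proof.* Fix a tuple $K$ with $a=p(K)>0$, and let $\alpha(x)=p(K,x)/a$. This is the probability that $x\in B_S$, given that $K\subseteq B_S$. For $s\in(0,1]$, put $R=\{\alpha>s\}$. Jensen's inequality under this conditioning and (4) give

$$a\exp\Big(n\int_R\alpha\,dP\Big)\le\mathbb Ee^{nP(B_S\cap R)}\le2s^{-d}e^{snP(R)}.$$

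Taking logarithms,

$$n\int(\alpha-s)_+\,dP\le\log(2/a)+d\log(1/s).$$

For $\beta\in(0,1]$ we have $\alpha^{1+\beta}=\beta(1+\beta)\int_0^1s^{\beta-1}(\alpha-s)_+\,ds$. Hence

$$n\int\alpha^{1+\beta}\,dP\le(1+\beta)\Big(\log\frac1a+\frac{d+1}\beta\Big).\tag5$$

Set $\eta=\gamma/(d+k)$ and $\gamma_j=(d+j)\eta$ for $0\le j\le k$. For $j\ge1$,

$$\log\frac1a+\frac{d+1}{\gamma_j}\le\log\frac1a+\frac1\eta\le\frac{a^{-\eta}}\eta.$$

Apply (5) with $\beta=\gamma_j$ and multiply by $a^{1+\gamma_j}$. This gives

$$n\int p(K,x)^{1+\gamma_j}\,dP(x)\le\frac{1+\gamma}\eta\,p(K)^{1+\gamma_{j-1}},$$

which also holds when $p(K)=0$. Integrate over tuples $K$ of length $j-1$ and iterate from $j=k$ down to $j=1$. Since $\gamma_k=\gamma$ and $(1+\gamma)/\eta=(1+1/\gamma)(d+k)$, the lemma follows. ∎

A second application of (3) now gives the sharp exponent.

**Lemma 4.5.** *For $s\in(0,1)$,*

$$\mathbb Ee^{(1-s)nZ}\le\Big(\frac{136}s\Big)^d,\qquad\mathbb Ee^{(2-s)nZ}\le\Big(\frac{4en}{ds}\Big)^d.$$

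*Proof.* Put $\gamma=s/6$. For a tuple of length $k$, distinguishing $p\ge e^{-6k}$ from $p<e^{-6k}$ gives

$$(1-s)^kp^2\le p^{2+\gamma}+e^{-3k}p^{3/2}.$$

For the first term, apply (3) with $w=p^{1+\gamma}$ and then Lemma 4.4 with tuple lengths at most $d$:

$$\int p^{2+\gamma}\,d\Lambda\le2\Phi_d(4d/\gamma)\le2(4e/\gamma)^d=2(24e/s)^d.$$

For the second term, Lemma 4.4 and the bound $(d+k)^k/k!\le e^{d+k}$ give

$$\int e^{-3|K|}p^{3/2}\,d\Lambda\le e^d\sum_{k\ge0}(3e^{-2})^k\le2e^d.$$

By (2), $\mathbb Ee^{(1-s)nZ}\le2(25e/s)^d\le(136/s)^d$.

For the other bound, use $(2-s)Z\le(1-s)P(B_2)+Z$. Conditional on $S_2$, inequality (4) with $R=B_2$ bounds the mean of $e^{nZ}$ by $2s^{-d}e^{snP(B_2)}$. Applying (4) once more,

$$\mathbb Ee^{(2-s)nZ}\le2s^{-d}\,\mathbb Ee^{nP(B_2)}\le4s^{-d}\Phi_d(n)\le4s^{-d}(en/d)^d.\qquad∎$$

**Lemma 4.6.** *For $\theta>0$ and $s\in(0,1]$,*

$$\mathbb Ee^{\theta nY}\le\big(s^{-d}\,\mathbb Ee^{(1+s)\theta nZ}\big)^{3/2}.$$

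*Proof.* The error region of the vote is the disjoint union of

$$D_{12}=B_1\cap B_2,\qquad D_{13}=(B_1\cap B_3)\setminus B_2,\qquad D_{23}=(B_2\cap B_3)\setminus B_1.$$

So $e^{\theta nY}$ is the $\Lambda_\theta^3$-measure of the triples $(K_{12},K_{13},K_{23})$ with $K_{ij}\subseteq D_{ij}$.

Say that $K$ is *separated from* $K'$ if some member of $\mathcal C$ contains $K$ and misses $K'$. Let $g(K,K')=p(K,K')$ in that case, and let $g(K,K')=0$ otherwise.

Suppose $K_{ij}\subseteq D_{ij}$ for all three pairs. Then each $B_i$ contains the two tuples whose index includes $i$. Moreover, $B_2$ separates $K_{12}$ from $K_{13}$, and $B_1$ separates both from $K_{23}$. By independence and Lemma 2.5,

$$\mathbb Ee^{\theta nY}\le\int g(K_{12},K_{13})\,g(K_{12},K_{23})\,g(K_{13},K_{23})\,d\Lambda_\theta^3\le\Big(\int g^2\,d\Lambda_\theta^2\Big)^{3/2}.$$

Group the terms of the last integral by total length $k$. Let $\tau(K)$ be the number of traces of $\mathcal C$ on $K$, which is the number of ways to divide $K$ into a separated pair. Lemma 2.4 gives $\tau(K)\le s^{-d}(1+s)^k$. Therefore

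$$\int g^2\,d\Lambda_\theta^2=\sum_k\frac{(\theta n)^k}{k!}\int\tau\,p^2\,dP^k\le s^{-d}\int p^2\,d\Lambda_{(1+s)\theta}.$$

Now apply (2). ∎

Lemmas 4.5 and 4.6, with Markov's inequality, give the following bounds for every $s\in(0,1)$:

$$n\varepsilon_Z\le\frac{t+d\log(136/s)}{1-s},\qquad n\varepsilon_Y\le\frac{1+s}{1-s}\Big(t+\frac{3d}2\log\frac{136}{s^2}\Big),\tag6$$

$$n\varepsilon_Z\le\frac{t+d\log\frac{4en}{ds}}{2-s},\qquad n\varepsilon_Y\le\frac{1+s}{2-s}\Big(t+\frac{3d}2\log\frac{4en}{ds^2}\Big).\tag7$$

*Proof of Theorem 2.1.* Take $s=d/(2d+t)$. Then $s\to0$ and $d\log(1/s)=o(t)$, so (6) and (7) give the upper bounds.

For the lower bounds, take $h=d$ for $Z$ and $h=3d/2$ for $Y$. Put

$$L=\log(n/d),\qquad\lambda_0=\min\{t,(t+hL)/2\}\in[t/2,t].$$

Fix $\xi\in(0,1)$, and let $\lambda=(1-\xi)\lambda_0$ and $\epsilon=\lambda/n$. Then $\epsilon\to0$, and

$$h\log(1/\epsilon)\ge hL-h\log(t/d)=hL-o(t).$$

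The negative logarithm of the probability in Lemma 4.1 is thus at most

$$\max\{\lambda,\ 2\lambda-hL\}+o(t)\le(1-\xi)t+o(t).$$

The probability eventually exceeds $e^{-t}$, so the quantile is at least $(1-\xi)\lambda_0/n$. Let $\xi\to0$. The last assertion of the theorem follows from $\varepsilon_Y\ge\varepsilon_Z$. ∎

*Proof of Theorem 2.2.* For (a), combine (2) with Lemma 4.4 at $\gamma=1$. For its lower bound, use Lemma 4.2 with $\epsilon=(1-\xi)d/n$ and let $d\to\infty$. Chebyshev's inequality gives $q\to1$, so $n\mathbb EZ\ge(1-\xi-o(1))d$.

Part (b) is (6) with $s=d/(2d+t)$. The arithmetic is in Appendix A.

For (c), put $\lambda=t-2+(d-1)\log((t-2)/d)\ge t-2$ and $\epsilon=\lambda/n$. As $n\to\infty$,

$$q\to\mathbb P(\mathrm{Poi}(\lambda)\le d-1)\ge e^{-\lambda}(\lambda/d)^{d-1}\ge e^{2-t}.$$

For large $n$, Lemma 4.2 therefore gives $\mathbb P(Z\ge\epsilon)\ge q/3>e^{-t}$. Finally, $(d-1)\log\frac t{t-2}\le2$, so $\lambda\ge t+(d-1)\log(t/d)-4$. ∎

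It remains to treat general designs. A *majority* is a set of at least $r+1$ voters.

**Lemma 4.7.** *Take any $r+1$ voters. Let $\rho_\cup$ be the weight of the union of their blocks and $\rho_-$ the smallest of their sizes. Then $\kappa\ge1/(\rho_\cup-\rho_-)$, where $1/0=\infty$.*

*Proof.* Let $n_\cup$ be the number of examples these voters use together, and $n_-$ the smallest number used by one of them. Fix $\lambda>0$ and put $\epsilon=\lambda/N$. Use the dimension-one example of Lemma 4.2 with

$$M=\big\lceil e^{n_-\epsilon}/(2r+2)\big\rceil$$

intervals. They fit for large $N$, since $M$ stays bounded.

All $n_\cup$ examples miss $R_j$ with probability $(1-\epsilon)^{n_\cup}$. Given this, the probability that one of the $r+1$ voters misses an earlier interval is at most $(r+1)(M-1)e^{-n_-\epsilon}\le1/2$. Otherwise they all choose $R_j$, and the vote errs there.

These events are disjoint for different $j$. So the error is at least $\epsilon$ with probability at least

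$$\frac M2(1-\epsilon)^{n_\cup}\ge\frac{1-o(1)}{4r+4}\,e^{-\lambda(\rho_\cup-\rho_-)}.$$

For large $N$ this exceeds $e^{-t}$ whenever $\lambda(\rho_\cup-\rho_-)<t-\log(4r+4)$, which proves the claim. ∎

Given an ordering of the blocks and a majority $\mathcal A$, call a block *charged* if it belongs to a voter in $\mathcal A$ and comes after all the blocks of some voter in $\mathcal A$. The next lemma is proved in Appendix A.

**Lemma 4.8.** *Suppose every majority contains two disjoint voters. Suppose also that, for some random ordering of the blocks, every majority has expected charged weight at least $c>0$. Then $\kappa\le1/c$.*

*Proof of Theorem 2.3.* For (a), Lemma 4.7 applied to the $r+1$ smallest voters gives the lower bound. For the upper bound, list the blocks voter by voter in increasing order of size, with unused blocks last. In any majority, the blocks of all members except the first are charged. Their weight is at least $\sigma_2+\dots+\sigma_{r+1}$, so Lemma 4.8 applies. Also $2(\sigma_2+\dots+\sigma_{r+1})\le1-\sigma_1<1$.

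For (b), let $\sigma$ be the median size. The largest $r+1$ voters have $\rho_\cup-\rho_-\le1-\sigma$, and the smallest $r+1$ have $\rho_\cup-\rho_-\le r\sigma$. One of these bounds is at most $r/(r+1)$. Apply Lemma 4.7.

For (c), fix an integer $\ell\ge3$ and take $m=4\ell^2+1$ equal blocks. Create one voter for each sequence in $[m]^\ell$, using the blocks in that sequence. The number of voters is odd.

Let $\mathcal A$ be a majority. Two independent uniform voters both lie in $\mathcal A$ with probability greater than $1/4$, and they share a block with probability at most $\ell^2/m<1/4$. So $\mathcal A$ contains two disjoint voters. If a fraction $u$ of the blocks belongs to no voter in $\mathcal A$, then $(1-u)^\ell>1/2$, and hence $u\le1/\ell$.

Draw independent uniform voters and order the blocks by first appearance. The expected number of draws until a member of $\mathcal A$ appears is at most two. The expected weight listed by then is at most $2\ell/m\le1/\ell$. Every later block used by $\mathcal A$ is charged. Lemma 4.8 gives $\kappa\le1/(1-2/\ell)$, and we take $\ell$ large. ∎

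## 5 Conclusion

When $t$ is much larger than $d$ and at most $d\log(n/d)$, the worst-case error of majority-of-three is governed by only a third of its data. Rebalancing the samples can raise this share toward one half. In the limit that defines $\kappa$, going beyond one half requires both more voters and overlapping samples.

Several constants remain undetermined. The best $C$ in (1) lies between $1$ and $2$. For odd $d$, our bounds on the vote leave a gap in the second branch of Theorem 2.1. The coefficient of $\log(t/d)$ in its error lies between $d-1$ and $3d$. We also do not know whether $1+1/r$ is the infimum of $\kappa$ when $r\ge2$.

## A Deferred Proofs

*Arithmetic for Theorem 2.2(b).* Put $u=t/d$, so that $s=1/(2+u)$. We use $\log136<4.92$ and $\log(2+u)\le0.7+u/2$. By (6),

$$\frac{n\varepsilon_Z}d\le\Big(1+\frac1{1+u}\Big)\big(u+\log(2+u)+4.92\big)\le u+\log(2+u)+4.92+5.62,$$

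$$\frac{n\varepsilon_Y}d\le\Big(1+\frac2{1+u}\Big)\big(u+3\log(2+u)+7.38\big)\le u+3\log(2+u)+7.38+18.96.$$

The constant terms are below $11$ and $27$. ∎

*Proof of Lemma 4.8.* Let $t\ge2$, and take $N$ large enough that block $i$ has $n_i\ge\rho_iN/2$ examples and $cN>m$. Implicit constants depend only on $d$ and the design. Let $B_v$ be the error set of voter $v$, let $p_v(x)=\mathbb P(x\in B_v)$, and let $D$ be the error region of the vote.

We first restrict attention to the fixed set

$$R=\{x:\max_vp_v(x)\ge e^{-2t}\}.$$

Lemma 4.4 gives $\int p_v^{3/2}\,dP=O(1/N)$, so $P(R)=O(e^{3t}/N)$. For disjoint voters $v,v'$,

$$\mathbb EP\big((B_v\cap B_{v'})\setminus R\big)=\int_{R^c}p_vp_{v'}\,dP\le e^{-t}\int\big(p_v^{3/2}+p_{v'}^{3/2}\big)\,dP=O(e^{-t}/N).$$

At every point of $D$, two disjoint voters err. Markov's inequality therefore gives $P(D\setminus R)\le1/N$ except with probability $O(e^{-t})$.

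Next, $\Phi_d(NP(R))=O(e^{3dt})$. Applying (4) and Markov's inequality to each voter, there is a constant $C_1$ such that

$$P\Big(R\cap\bigcup_vB_v\Big)\le\frac{C_1t}N\tag8$$

except with probability $O(e^{-t})$.

Fix an ordering of the blocks. For block $i$, define

$$U_i=\bigcup_{v\ni i}B_v,\qquad V_i=R\cap\bigcup_{v\text{ entirely before }i}B_v.$$

The set $V_i$ is determined by the earlier blocks. The set $U_i$ misses the examples in block $i$. It belongs to the family $\mathcal C'$ of unions of at most $2r+1$ members of $\mathcal C$. By the counting bound after Lemma 2.4, $\mathcal C'$ has VC dimension at most some $d'$ depending only on $d$ and $r$. Put

$$W_i=\mathbf 1\{P(V_i)\le C_1t/N\}\ \sup_Ue^{n_iP(U\cap V_i)},$$

where $U$ ranges over the members of $\mathcal C'$ that miss block $i$.

The variable $W_i$ depends only on block $i$ and the earlier blocks. By (4) applied to $\mathcal C'$, its conditional mean given the earlier blocks is at most $2\Phi_{d'}(C_1t)$. Hence $\mathbb E\prod_iW_i=O(t^{md'})$. On the event (8), all the indicators equal one. Markov's inequality and a union bound over the $m!$ orderings show that, except with probability $O(e^{-t})$,

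$$\sum_in_iP(U_i\cap V_i)\le t+O(\log t)\quad\text{for every ordering.}\tag9$$

At a point $x\in D\cap R$, the erring voters form a majority. Block $i$ is charged for this majority exactly when $x\in U_i\cap V_i$. Averaging (9) over the random ordering and using $n_i\ge\rho_iN-1$ gives

$$(cN-m)\,P(D\cap R)\le t+O(\log t).$$

Add the bound on $P(D\setminus R)$, and increase $t$ by a constant to make the total failure probability at most $e^{-t}$. All estimates are uniform over instances, so

$$\limsup_{N\to\infty}N\varepsilon(N,d,t)\le\frac tc+O(\log t).$$

Dividing by $t$ and letting $t\to\infty$ gives $\kappa\le1/c$. ∎
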